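# Exact-likelihood Bayesian vector autoregressions cancel common factors when the dimension exceeds the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-likelihood that ignores the correlations among the errors is known to recover the graph of a sparse, high-dimensional vector autoregression (VAR). We ask whether the exact likelihood, with an inverse-Wishart prior on the error covariance matrix, does so too. The answer changes when the dimension $p$ crosses the sample size $n$.

If $p/n\to\gamma<1$, the exact posterior is strongly selection consistent, although the covariance matrix need not be consistently estimable. If $p/n\to\gamma>1$, the posterior concentrates on the graph that remains after a common scalar factor is cancelled from the lag polynomial. In particular, for $p$ first-order autoregressions with a common nonzero coefficient, the correctly specified posterior concludes with probability tending to one that the data are white noise. In ultra-high dimensions, almost all edges are still lost under hierarchical inverse-Wishart priors.

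*Key words and phrases.* Bayesian variable selection, common factor, inverse-Wishart prior, phase transition, vector autoregression.

## 1. Introduction

Sparse VAR models describe lead–lag relations in large collections of time series. A standard Bayesian analysis combines the Gaussian likelihood with a selection prior on the transition matrices and an inverse-Wishart prior on the error covariance matrix (e.g., Korobilis (2013)). The posterior probabilities of graphs then have no closed form. Ghosh, Khare and Michailidis (2021), henceforth GKM, therefore use a pseudo-likelihood that treats the covariance matrix as diagonal. They prove *strong selection consistency*, meaning that the mass given to the true graph tends to one, and they regard the pseudo-likelihood as a trade of statistical efficiency for computability. Would the exact likelihood have found the graph?

Existing theory for exact posteriors largely concerns regimes in which the covariance matrix can be learned. Ghosh, Khare and Michailidis (2019) prove estimation consistency for VAR models with $p=o(n)$. For regression with exogenous predictors, Ning, Jeong and Ghosal (2020) obtain selection consistency together with consistency for the covariance matrix. Sarkar, Khare and Ghosh (2023) obtain contraction rates with $o(n)$ responses, and show that the covariance posterior is inconsistent in the proportional regime. Ghosh and Li (2025) observe numerically that modeling error correlations can be harmful under collinearity. None of these results determines the selected graph when $p$ is comparable to $n$.

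In this paper we identify the limit of the exact posterior on both sides of $p=n$, without sparsity assumptions on the covariance matrix or its inverse. Below the threshold, the limit is the true graph (Theorem 4.1). Above it, the limit is unchanged when every series is passed through the same autoregressive filter (Theorem 4.2). The posterior is then consistent for many models. When the lag polynomial has a common factor in the sense of Hendry and Mizon (1978), however, it can concentrate on an explicit wrong graph, even where the pseudo-posterior finds the right one.

The closest precedent for this mechanism is the confounding of row and column dependence studied by Efron (2009) and Hoff (2016). Hoff shows that for $p\ge n$ no nontrivial test of row dependence is invariant under all nonsingular transformations of the columns. In our setting the covariance matrix is well conditioned and the true graph is recoverable. The task is to determine what a proper posterior does over all graphs. To our knowledge, neither theorem was previously known.

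Sections 2 and 3 describe the model and its posterior. Section 4 contains the main results, and Section 5 treats ultra-high dimensions. All proofs are in the Appendix.

**Notation.** The operator, Frobenius, Schatten-$r$ and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{S_r}$ and $\|\cdot\|_\infty$. For a $p\times p$ matrix, $M^\circ=M-p^{-1}(\operatorname{tr}M)I$ is its traceless part. The space of matrices supported on a set $S$ of positions is $\mathbb R^S$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. Inequalities are asserted for large $n$.

## 2. Model formulation

We observe $\mathcal Y=(X^{1-d},\dots,X^n)$, with $X^t\in\mathbb R^p$, and fit
$$X^t=\sum_{i=1}^dA_iX^{t-i}+\varepsilon^t,\qquad \varepsilon^t\overset{\text{i.i.d.}}\sim\mathcal N_p(0,\Sigma).\tag{1}$$
Put $\Phi=[A_1\cdots A_d]'$. Its support $\mathcal G$ is the *activity graph*. Let $Y$ and $X$ have $t$th rows $(X^t)'$ and $((X^{t-1})',\dots,(X^{t-d})')$, for $1\le t\le n$. The residual matrix is $U_\Phi=Y-X\Phi$.

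The lag polynomial is $\mathcal A_\Phi(z)=I-\sum_iA_iz^i$. We quantify stability by the sets
$$\Theta_R=\{\Phi:\text{ all singular values of }\mathcal A_\Phi(z)\text{ lie in }[1/R,R]\text{ for all }|z|\le1\}.$$

The data are generated by the stationary solution of
$$a(L)\,\mathcal A_{\Phi_*}(L)X^t=\varepsilon^t,\qquad\varepsilon^t\overset{\text{i.i.d.}}\sim\mathcal N_p(0,\Sigma_0).\tag{2}$$
Here $L$ is the lag operator. The *common factor* $a$ is a real polynomial with $a(0)=1$ and no zeros in $|z|\le1$. Let $\mathcal G_*$ be the graph of $\Phi_*$. If $a\equiv1$, this is the true graph. In general, (1) is correctly specified whenever $a\mathcal A_{\Phi_*}$ has degree at most $d$, and the true graph is that of this product.

## 3. Bayesian VAR model based on the exact likelihood

Let $\Phi$ and $\Sigma$ be independent a priori, with
$$\Phi_{ji}\overset{\text{i.i.d.}}\sim(1-q)\delta_0+q\,\mathcal N(0,\tau^2)\ \text{ conditioned on }\Phi\in\Theta_R,\qquad\Sigma\sim\mathrm{IW}(\nu,I_p).\tag{3}$$
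The $\mathrm{IW}(\nu,\Psi)$ density is proportional to $|\Sigma|^{-(\nu+p+1)/2}e^{-\operatorname{tr}(\Psi\Sigma^{-1})/2}$. A scale matrix equal to a fixed multiple of $I_p$ reduces to (3) by rescaling the data. Using the likelihood conditional on the first $d$ observations and integrating out $\Sigma$ gives
$$\Pi(d\Phi\mid\mathcal Y)\propto\det(I_n+U_\Phi U_\Phi')^{-(n+\nu)/2}\,\Pi(d\Phi).\tag{4}$$

To see why $p=n$ matters, suppose for this paragraph that $X^t=0$ for $t\le0$. Applying one causal filter with leading coefficient 1 to every series replaces $U_\Phi$ by $TU_\Phi$, where $T$ is lower triangular with unit diagonal. Now
$$\det(I_n+TU_\Phi U_\Phi'T')=\det\{(T'T)^{-1}+U_\Phi U_\Phi'\}.$$
When $p/n\to\gamma>1$, all eigenvalues of $U_\Phi U_\Phi'$ are typically of order $n$, so the filter alters only a lower-order term. When $p<n$, that matrix is singular and the filter remains visible.

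## 4. Theoretical results

Let $\delta=|\mathcal G_*|$ and $\lambda=\log(1/q)$. Let $k\ge1$ bound the number of nonzero entries in every row and column of $\Phi_*$. Let $s_n\le1$ be a positive lower bound for their absolute values. These quantities, like $p,\nu,\Phi_*$ and $\Sigma_0$, may vary with $n$.

**Assumption A1** (Stability and bounded eigenvalues). The quantities $d,\tau,R,a$ are fixed, $\Phi_*\in\Theta_{R/2}$, and $p-1<\nu=O(n)$. The eigenvalues of $\Sigma_0$ are bounded away from zero and infinity.

**Assumption A2** (Edge probability and signal strength). $k^3\log^2n=o(\lambda)$ and $\lambda=o(ns_n^2)$.

For $\Phi=\Phi_*+\Delta$ and an integer $\ell$, write
$$G(z)=\mathcal A_\Phi(z)\mathcal A_{\Phi_*}(z)^{-1}=\sum_{j\ge0}G_jz^j,\qquad\varrho(\Delta)^2=\sum_{j=1}^\ell\|G_j^\circ\|_F^2 .$$
Thus $G_0=I$, and $\varrho$ measures how far $G$ is from a scalar filter.

**Assumption A3** (Reduced representation). There are fixed $\ell\ge d$ and $\theta,c>0$ such that $\varrho(\Delta)\ge c\|\Delta\|_F$ whenever $\Phi_*+\Delta$ lies in $\Theta_{2R}$ and has at most $\delta+\theta p$ nonzero entries.

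Assumption A3 is needed only for $p>n$. It says that multiplying $\mathcal A_{\Phi_*}$ by a scalar filter does not produce a competing model of similar sparsity. The following conditions make it easy to check.

**Proposition 4.1.** *Under A1, each of the following implies A3.*

(a) *$\delta\le p/3$.*

(b) *$\mathcal A_{\Phi_*}(z)=I-Az$, where $A$ has zero diagonal and $s_n\ge c$.*

(c) *$d=1$ and $\Phi_*=A'$, where $\|A^\circ\|_F^2\ge cp$.*

**Theorem 4.1** (Strong selection consistency for $p<n$). *Suppose $\limsup p/n<1$, $a\equiv1$, and A1–A2 hold. Then $\Pi(\mathcal G=\mathcal G_*\mid\mathcal Y)\to1$ in probability.*

**Theorem 4.2** (Cancellation of common factors for $p>n$). *Suppose $1<\liminf p/n\le\limsup p/n<\infty$ and A1–A3 hold. Then, whatever the common factor $a$,*
$$\Pi(\mathcal G=\mathcal G_*\mid\mathcal Y)\to1\quad\text{in probability.}$$
*If $\Phi_*=0$, A2 can be replaced by $\lambda\ge K\log n$ for a sufficiently large constant $K$.*

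**Corollary 4.3** (Phase transition). *Let $X^t=\rho X^{t-1}+\varepsilon^t$ with $0<|\rho|<1$ fixed. Take $R\ge2/(1-|\rho|)$, $\log^2n\ll\lambda\ll n$, and $\nu,\Sigma_0$ as in A1. Suppose $p/n\to\gamma<\infty$. If $\gamma<1$, the posterior probability of the true graph tends to one. If $\gamma>1$, the posterior probability of the empty graph tends to one.*

Indeed, Theorem 4.1 applies with $\mathcal A_{\Phi_*}(z)=(1-\rho z)I$, and Theorem 4.2 applies with $a(z)=1-\rho z$ and $\Phi_*=0$. This model satisfies the assumptions of GKM, Theorem 4.1, whenever $\log p=o(n)$. Their pseudo-posterior therefore selects the true graph on both sides of the threshold.

The effect is not confined to diagonal models. Take $A$ as in Proposition 4.1(b), satisfying A1–A2, and consider the VAR(2) with transition matrices $\rho I+A$ and $-\rho A$. Its lag polynomial is $(1-\rho z)(I-Az)$. For $\gamma>1$ the posterior recovers the first-lag network $A$ exactly, but it deletes every own lag and the whole second lag.

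For first-order models with fixed signal strength, closeness to a common factor is the only obstruction.

**Corollary 4.4.** *Let $d=1$, $a\equiv1$, $\Phi_*=A'$ and $s_n\ge c$. Assume A1–A2 and $p/n\to\gamma\in(1,\infty)$. If $\liminf p^{-1}\|A-\rho I\|_F^2>0$ for every $\rho\ne0$, then the exact posterior is strongly selection consistent.*

**Remark 4.5.** We do not treat the boundary $p/n\to1$, or inverse-Wishart scale matrices that grow with $n$. The powers in A2 are not claimed to be optimal. They demand a smaller edge probability than GKM use.

The proof differs from that of GKM because (4) does not factor over equations, and $\Sigma$ cannot be replaced by a consistent estimate. We first bound the expected log-determinant by replacing residuals with innovations one row at a time, as in Lindeberg's method. Each replacement has a definite sign, an instance of the inequality of Anderson (1955). The total is at least of order $\|\Delta\|_F^2$ when $p<n$, and of order $\varrho(\Delta)^2$ when $p>n$. Concentration makes these bounds uniform over graphs. A penalized projection then separates a wrong edge from the posterior fluctuations of the possibly more than $n$ correct ones.

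## 5. Extension to ultra-high dimensions and hierarchical priors

The next result needs no restriction to $\Theta_R$, allows any slab, and allows the inverse-Wishart scale to be learned.

**Theorem 5.1.** *Let $d=1$, $X^t=\rho X^{t-1}+\varepsilon^t$ with $0<|\rho|<1$, $\Sigma_0=I$, and $\log p/\log n\to\infty$. Use the exact likelihood and any proper prior on $(\mathcal G,\Phi,\Sigma)$ with the following properties.*

(i) *$\Pi(\mathcal G)\le2p^{-3|\mathcal G|}\,\Pi(\emptyset)$ for every $\mathcal G$.*

(ii) *Given $\mathcal G=\emptyset$, $\Sigma\mid\psi\sim\mathrm{IW}(p+\nu_0,\operatorname{diag}\psi)$ with $\nu_0>-1$ fixed. The $\psi_i$ either equal a constant $\psi_0>0$, or are i.i.d. with a fixed density bounded away from zero near some $\psi_0>0$.*

*Then, for some constant $K$, $\Pi(|\mathcal G|>Kp\log n/\log p\mid\mathcal Y)\to0$ in probability.*

The posterior thus retains only $o(p)$ of the $p$ true edges. The theorem covers GKM's own graph prior and slabs combined with $\Sigma\sim\mathrm{IW}(p+2\alpha-1,\beta I)$, whose diagonal entries have their inverse-gamma marginals. For $\log n\ll\log p\ll n$, their pseudo-posterior finds every edge, while this exact counterpart misses almost all of them.

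## Appendix: Proofs

We call the settings of Theorems 4.1 and 4.2 *Case I* and *Case II*. In Case I we redefine $\varrho(\Delta)=\|\Delta\|_F$.

Call $\Delta$ *admissible* if $\Phi_*+\Delta\in\Theta_{2R}$. In Case I every admissible $\Delta$ is called *identified*. In Case II we also require that $\Phi_*+\Delta$ have at most $\delta+\theta p$ nonzero entries. Hence $\varrho(\Delta)\ge c\|\Delta\|_F$ for identified $\Delta$.

For admissible $\Delta$, Cauchy's estimate gives $\|\Delta\|,\|G_j\|\le C$, so $\|\Delta\|_F^2,\varrho(\Delta)^2\le Cn$. Put $\beta_j=\operatorname{tr}G_j/p$ for $1\le j\le d$. Define $\Delta^\parallel$, which is linear in $\beta$, by letting $\mathcal A_{\Phi_*+\Delta^\parallel}$ be the truncation at degree $d$ of $(1+\sum_j\beta_jz^j)\mathcal A_{\Phi_*}(z)$. Comparing coefficients in $\mathcal A_\Phi=G\mathcal A_{\Phi_*}$ gives
$$\|\Delta\|_F^2\le C\sum_{j=1}^d\|G_j\|_F^2,\qquad\|\Delta-\Delta^\parallel\|_F^2\le C\sum_{j=1}^d\|G_j^\circ\|_F^2,\qquad\|\Delta^\parallel\|\le C\|\beta\|.\tag{5}$$

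### A.1. Small singular values and a smooth criterion

Call a centered Gaussian matrix $M$ *regular* if the covariance of $\operatorname{vec}M$ has eigenvalues in $[c,C]$, and its two dimensions are at most $Cn$ and differ by at least $cn$. The usual net argument (Vershynin (2018), Section 4.4) gives
$$\mathbb P\{\|M\|>(C_0+x)\sqrt n\}\le e^{-n-cnx^2},\qquad x\ge0.\tag{6}$$
This bound uses only the upper bounds on the covariance and the dimensions.

The covariance eigenvalues of a finite stretch of a stationary process lie between the extreme eigenvalues of $2\pi$ times its spectral density (Basu and Michailidis (2015), Proposition 2.3). Hence $U_{\Phi_*+\Delta}$ is regular, uniformly over admissible $\Delta$, and $X$ satisfies (6).

For a matrix $V$ with singular values $\sigma_i$, let $\mathcal D(V)=\sum_i\log_+(2\kappa/\sigma_i)$.

**Lemma A.1.** *If $\kappa>0$ is a sufficiently small constant and $M$ is regular, then $\mathbb P\{\mathcal D(M/\sqrt n)>x\}\le2e^{-n-cnx}$ for all $x\ge0$.*

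*Proof.* After transposing if needed, $V=M/\sqrt n$ is $n_1\times n_2$ with $h=n_1-n_2\ge cn$. Order its singular values increasingly and fix $r\le n_2$. The $n_2\times r$ matrices with orthonormal columns have a $1/2$-net in operator norm of size at most $5^{n_2r}$.

Let $W_0$ contain the first $r$ right singular vectors of $V$, and let $W$ be a nearest net point. All singular values of $W'W_0$ are at least $1/2$, so
$$\det\{W'(V'V)^{-1}W\}\ge4^{-r}\prod_{i\le r}\sigma_i^{-2}.$$

For fixed $W$, take an orthogonal matrix $O=[W_\perp\ W]$. The left side equals $\prod_{j>n_2-r}\xi_j^{-2}$, where $\xi_j$ is the distance from column $j$ of $VO$ to the span of the earlier columns. Given those columns, column $j$ is Gaussian with covariance at least $(c/n)I$. Bounding the density of an $h$-dimensional projection orthogonal to their span gives $\mathbb P(\xi_j\le x\mid\cdot)\le(Cx)^h$. Thus $\mathbb E(\xi_j^{-h/2}\mid\cdot)\le2C^{h/2}$, and for small $\kappa$,
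$$\mathbb E\prod_{i\le r}(2\kappa/\sigma_i)^{h/2}\le\{2\cdot5^{n_2}(4C\kappa)^{h/2}\}^r\le e^{-nr}.$$
When $\mathcal D>0$, $e^{h\mathcal D/2}$ equals one of these products. Sum over $r$ and apply Markov's inequality. ∎

Put $V_\Delta=U_{\Phi_*+\Delta}/\sqrt n$ and
$$F(\Delta)=\log\det(I+nV_\Delta V_\Delta')-\log\det(I+nV_0V_0').$$
The event $\Omega=\{\|X\|\le C_0\sqrt n,\ \|V_0\|\le C_0,\ \mathcal D(V_0)=0\}$ has probability tending to one. Fix $\kappa<\min(1/2,1/C_0)$ so small that, on $\Omega$, also $\|V_\Delta\|\le1/\kappa$ for every admissible $\Delta$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth and even, equal to one for $\kappa\le|x|\le1/\kappa$, and zero unless $\kappa/2\le|x|\le2/\kappa$. Define
$$f(V)=\sum_i\chi(\sigma_i(V)),\qquad\chi(x)=\zeta(x)\log(n^{-1}+x^2).$$
For $j\le3$ and $\sum_i1/r_i=1$, we have at every $V$
$$|\nabla^jf(V)[Z_1,\dots,Z_j]|\le C\prod_i\|Z_i\|_{S_{r_i}}.\tag{7}$$
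To see this, write $f(V)=\frac12\int\hat\chi(u)\operatorname{tr}e^{iu\hat V}du$ with $\hat V=\left(\begin{smallmatrix}0&V\\V'&0\end{smallmatrix}\right)$. By Duhamel's formula, the $j$th derivative of the trace is $(iu)^j$ times an average of traces of products of unitary matrices and the $\hat Z_i$. Hölder's inequality and $\int|u|^j|\hat\chi(u)|\,du\le C$ give (7).

Let $\bar X$ be the Frobenius projection of $X/\sqrt n$ onto the convex set $\{\|\cdot\|\le C_0\}$, and put
$$\tilde F(\Delta)=f(V_0-\bar X\Delta)-f(V_0).$$
On $\Omega$, for admissible arguments,
$$\tilde F(\Delta)-C\mathcal D(V_\Delta)\le F(\Delta)\le\tilde F(\Delta),\qquad F(\Delta)=\tilde F(\Delta)\ \text{ if }\sigma_{\min}(V_\Delta)\ge\kappa.\tag{8}$$
Since $\log(1+x^2)$ is 1-Lipschitz, we also have on $\Omega$
$$|F(\Delta_1)-F(\Delta_2)|\le\|X(\Delta_1-\Delta_2)\|_{S_1}\le Cn\|\Delta_1-\Delta_2\|_F.\tag{9}$$

The pair $(V_0,X/\sqrt n)$ is Gaussian with covariance at most $(C/n)I$, and the projection is 1-Lipschitz. By Gaussian concentration (Vershynin (2018), Theorem 5.2.2), every $K$-Lipschitz function $g$ of $(V_0,\bar X)$ satisfies
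$$\mathbb P\{|g-\mathbb Eg|>K\sqrt{x/n}\}\le2e^{-cx}.\tag{10}$$
By (7), $\nabla f$ is bounded in operator norm and Lipschitz in Frobenius norm. So if $\|\Delta_1\|,\|\Delta_2\|\le C$, then (10) applies to $\tilde F(\Delta_1)-\tilde F(\Delta_2)$ with $K=C\|\Delta_1-\Delta_2\|_F$.

### A.2. The expected criterion

**Lemma A.2.** *Uniformly over admissible $\Delta$,*
$$\mathbb E\tilde F(\Delta)\ge c\,\varrho(\Delta)^2-C\|\Delta\|_F/\sqrt n-C/n.$$

*Proof. Step 1: removing the filter.* Let $\Lambda(V)=\sum_i\log\sigma_i(V)^2$. Define $f_0$ as $f$ with $n^{-1}$ replaced by zero. It also satisfies (7). The function $\zeta(x)\log\{1+1/(nx^2)\}$ has derivative $O(1/n)$, so $f-f_0$ is $C/\sqrt n$-Lipschitz in Frobenius norm. Moreover,
$$|\Lambda(V)-f_0(V)|\le C\mathcal D(V)+n\|V\|^21\{\|V\|>1/\kappa\}.$$
By (6) and Lemma A.1, the right side has exponentially small mean whenever $\sqrt nV$ is regular. Replacing $\bar X$ by $X/\sqrt n$ also has an exponentially small effect on $\mathbb E\tilde F$, since $|f|\le Cn$. Finally, $\mathbb E\|V_\Delta-V_0\|_F\le C\|\Delta\|_F$. It therefore suffices to prove the stated bound for $\mathbb E\{\Lambda(V_\Delta)-\Lambda(V_0)\}$.

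Let $T$ be the $n\times n$ lower triangular Toeplitz matrix of $a$. Then $\|T\|,\|T^{-1}\|\le C$. Also $\Lambda(TV)=\Lambda(V)$: in Case I because $T=I$, and in Case II because $p>n$ and $\det T=1$. Let $u_t$ denote the rows of $TU_{\Phi_*+\Delta}$. For $t>d_0:=\deg a$, equation (2) gives
$$u_t=G(L)\varepsilon^t=\varepsilon^t+h_t,\qquad h_t=\sum_{j\ge1}G_j\varepsilon^{t-j}.$$

Let $\sqrt nM_t$ have rows $u_1,\dots,u_t,\varepsilon^{t+1},\dots,\varepsilon^n$. Its two blocks are independent, so it is regular. We have $M_n=TV_\Delta$. The matrices $M_{d_0}$ and $TV_0$ differ in at most $d_0$ rows, and $\mathbb E\|M_{d_0}-TV_0\|_{S_1}\le C\|\Delta\|_F/\sqrt n$. Passing through $f_0$ shows that their expected values of $\Lambda$ agree within the permitted error. It remains to prove
$$\sum_{t>d_0}\mathbb E\{\Lambda(M_t)-\Lambda(M_{t-1})\}\ge c\,\varrho(\Delta)^2.\tag{11}$$

*Step 2: one replacement.* Let $H$ be $\sqrt nM_t$ without row $t$. In Case I, put $\iota=1$ and $Q=(H'H)^{-1}$. In Case II, put $\iota=0$ and let $nQ$ be the projection onto $\ker H$. Then
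$$\Lambda(M_t)-\Lambda(M_{t-1})=\log\frac{\iota+(\varepsilon^t+h_t)'Q(\varepsilon^t+h_t)}{\iota+(\varepsilon^t)'Q\varepsilon^t},$$
and $\varepsilon^t$ is independent of $(Q,h_t)$. Since $\log(v/w)=\int_0^\infty(e^{-xw}-e^{-xv})\,dx/x$, the conditional mean given $(Q,h_t)$ is
$$\int_0^\infty e^{-\iota x}\det(I+2x\Sigma_0Q)^{-1/2}\{1-e^{-xb(x)}\}\frac{dx}x,$$
where $b(x)=h_t'Q^{1/2}(I+2xQ^{1/2}\Sigma_0Q^{1/2})^{-1}Q^{1/2}h_t$.

This integral is nonnegative. If $\|Q\|\le C/n$, restricting it to $x\le1$ bounds it below by $c\min(1,h_t'Qh_t)$. Hence (11) follows if, for every $t>d_0+\ell$ (take $\ell=0$ in Case I),
$$\mathbb P\{\|Q\|\le C/n,\ \ h_t'Qh_t\ge c\,\varrho(\Delta)^2/n\}\ge1/13.\tag{12}$$

Any Gaussian vector $w$, centered or not, satisfies $\mathbb E\|w\|^4\le3(\mathbb E\|w\|^2)^2$. The Paley–Zygmund inequality then gives
$$\mathbb P\{\|w\|^2\ge\tfrac12\mathbb E\|w\|^2\}\ge1/12.\tag{13}$$
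In Case I, (6) and Lemma A.1 place the eigenvalues of $nQ$ in $[c,C]$ with probability $1-o(1)$. Also $\mathbb E\|h_t\|^2\ge c\|\Delta\|_F^2$ by (5). Thus (13) proves (12).

*Step 3: the recent rows in Case II.* Let $\mathbb E'$ denote expectation conditional on all innovations with time index outside $[t-\ell,t]$. Let $H_0$ be $H$ without the rows $u_{t-\ell},\dots,u_{t-1}$, and let $P$ project onto $\ker H_0$. Then $P$ is fixed under this conditioning and has rank at least $cn$.

Put $y_0=Ph_t$ and $y_i=Pu_{t-i}$ for $1\le i\le\ell$, and let $z_i=y_i-\mathbb E'y_i$. The distance $\xi$ from $y_0$ to the span of $y_1,\dots,y_\ell$ satisfies $\xi^2=nh_t'Qh_t$.

The conditional covariance of $(u_{t-1},\dots,u_{t-\ell})$ has eigenvalues in $[c,C]$, because a block triangular matrix with $\ell$ identity diagonal blocks and bounded other blocks has a bounded inverse. Hence $\Gamma=(\mathbb E'\langle z_i,z_l\rangle)_{1\le i,l\le\ell}$ has eigenvalues in $[cn,Cn]$. Since $|\mathbb E'\langle z_0,z_l\rangle|\le Cn$, there is a bounded vector $\alpha^*$, fixed under the conditioning, such that
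$$w=y_0-\sum_{i=1}^\ell\alpha_i^*y_i\quad\text{satisfies}\quad\mathbb E'\langle w,z_l\rangle=0,\qquad1\le l\le\ell.$$
Put $r^2=\mathbb E'\|w\|^2$.

For jointly Gaussian $y,z$ with $z$ centered, $\operatorname{Var}\langle y,z\rangle\le2\|\operatorname{Cov}z\|\,\mathbb E\|y\|^2$. By Chebyshev's inequality and (6), with probability $1-o(1)$ and for all $1\le i,l\le\ell$,
$$|\langle w,z_l\rangle|\le n^{1/4}r,\qquad|\langle y_i,z_l\rangle-\Gamma_{il}|\le n^{3/4},\qquad\|y_i\|,\|z_i\|\le C\sqrt n.$$
Choose $\alpha$ with $\|w-\sum_i\alpha_iy_i\|=\xi$. Taking inner products with the $z_l$ gives $cn\|\alpha\|\le C(n^{1/4}r+\sqrt n\,\xi)$. Therefore $\|w\|\le C\xi+Cn^{-1/4}r$. By (13), $\xi\ge cr$ with probability at least $1/12-o(1)$.

Write $(1-\sum_i\alpha_i^*z^i)G(z)=\sum_j\tilde G_jz^j$. Then $w-\mathbb E'w=P\sum_{j=1}^\ell\tilde G_j\varepsilon^{t-j}$. If $b_j$ are the power series coefficients of $(1-\sum_i\alpha_i^*z^i)^{-1}$, then $G_j-b_jI=\sum_{i=1}^jb_{j-i}\tilde G_i$, and $|b_j|\le C$ for $j\le\ell$. Consequently
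$$r^2\ge c\sum_{j=1}^\ell\|P\tilde G_j\|_F^2\ge c\sum_{j=1}^\ell\|P(G_j-b_jI)\|_F^2.\tag{14}$$

*Step 4: removing $P$.* For a fixed unit vector $v$, the restriction of $H_0$ to $v^\perp$ is regular. So with probability at least $1-3e^{-n}$, every $\alpha$ satisfies
$$\|v-H_0'\alpha\|\ge\max\{2\kappa\sqrt n\|\alpha\|,\ 1-C_0\sqrt n\|\alpha\|\}\ge c.$$
That is, $\|Pv\|\ge c$.

The unit Frobenius sphere of $\operatorname{span}(I,G_1,\dots,G_\ell)$ has a $c/2$-net of bounded size. Apply the last bound to the $O(p)$ nonzero columns of its members. With probability $1-o(1)$, this gives $\|PM\|_F\ge(c/2)\|M\|_F$ for every $M$ in the span. Since $\|G_j-b_jI\|_F\ge\|G_j^\circ\|_F$, (14) yields $r\ge c\varrho(\Delta)$. All error probabilities are uniform in $t$ and $\Delta$, and (12) follows. ∎

### A.3. Uniform bounds

**Lemma A.3.** *For each $m\ge1$, let $\mathscr V_m$ be a nonrandom family of at most $n^{4m}$ subspaces of dimension $m$. With probability tending to one, the following hold for every $m$ and every admissible $\Delta$ in a member of $\mathscr V_m$.*

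(a) *If $\Delta$ is identified, then $nF(\Delta)\ge cn\|\Delta\|_F^2-Cm\log n$.*

(b) *In Case II, $nF(\Delta)\ge-C(m+n)\log n$.*

(c) *If $m\le cn/\log n$, then $\sigma_{\min}(V_\Delta)\ge3\kappa/2$.*

*Proof.* In each subspace, take Frobenius $n^{-2}$-nets of the identified points and of the other admissible points. For each $m$ this uses at most $n^{7m}$ points. On $\Omega$, moving to a nearest net point changes $nF$ and $n\|\Delta\|_F^2$ by $O(1)$, by (9), and changes $\sigma_{\min}$ by $o(1)$. Part (c) now follows from Lemma A.1 with $x=0$.

Let $Z=\tilde F-\mathbb E\tilde F$ and $x_m=Cm\log n$. By Lemma A.1, (10) and a union bound, with probability tending to one all net points satisfy
$$n\mathcal D(V_\Delta)\le x_m,\qquad|Z(\Delta)|\le\|\Delta\|_F\sqrt{x_m/n},\qquad|Z(\Delta)-Z(\Delta^\parallel)|\le\|\Delta-\Delta^\parallel\|_F\sqrt{x_m/n}.$$
The first two bounds, (8) and Lemma A.2 give (a).

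For (b), view $Z(\Delta^\parallel)$ as a process indexed by $\beta$ in a fixed bounded subset of $\mathbb R^d$. By (5) and (10), its increments are sub-Gaussian with scale $C\|\beta-\beta'\|$. Dudley's inequality (Vershynin (2018), Theorem 8.1.3) shows that $\sup|Z(\Delta^\parallel)|=O_{\mathbb P}(1)$. This supremum is therefore at most $\log n$ with probability tending to one. By (5), the remaining increment is at most $C\varrho(\Delta)\sqrt{x_m/n}$. The term $c\varrho(\Delta)^2$ in Lemma A.2 absorbs it at a cost of $Cx_m/n$. Since $\|\Delta\|_F\le C\sqrt n$, (b) follows. ∎

Call a matrix *light* if it has at most $n/\log n$ nonzero entries outside $\mathcal G_*$. Define the nonrandom bilinear form $\langle B,D\rangle_*=\mathbb E\nabla^2\tilde F(0)[B,D]$.

**Lemma A.4.** *For light $D$, $c\|D\|_F^2\le\langle D,D\rangle_*\le C\|D\|_F^2$. With probability tending to one, for all $B\in\mathbb R^{\mathcal G_*}$ and all light $D$,*
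$$|\tilde F(B+D)-\tilde F(B)-\tilde F(D)-\langle B,D\rangle_*|\le Ck\|B\|_\infty\|D\|_F\big(\sqrt k+\|B\|_F+\|D\|_F\big).$$

*Proof.* The upper bound on $\langle D,D\rangle_*$ follows from (7). If $\|D\|_F=1$ and $u>0$ is a small constant, then $\pm uD$ are identified. Lemma A.2 and Taylor's formula give
$$cu^2-o(1)\le\mathbb E\tilde F(uD)+\mathbb E\tilde F(-uD)\le u^2\langle D,D\rangle_*+Cu^3,$$
which proves the lower bound.

The degree bound gives $\|B\|\le k\|B\|_\infty$. We have
$$\tilde F(B+D)-\tilde F(B)-\tilde F(D)=\int_0^1\!\!\int_0^1\nabla^2\tilde F(uB+vD)[B,D]\,du\,dv.$$
By (7), this differs from $\nabla^2\tilde F(0)[B,D]$ by at most $C\|B\|\|D\|_F(\|B\|_F+\|D\|_F)$.

Again by (7), $\nabla^2\tilde F(0)[B,D]=\nabla^2f(V_0)[\bar XB,\bar XD]$ is $C\|B\|\|D\|_F$-Lipschitz in $(V_0,\bar X)$. For a perturbation $E$ of the second $\bar X$, this uses $\|ED\|_{S_1}\le\|E\|_F\|D\|_F$. Apply (10) to all sign matrices $B$ on $\mathcal G_*$, and to $D$ in $1/2$-nets of the unit spheres of the spaces $\mathbb R^{\mathcal G_*\cup\mathcal T}$ with $|\mathcal T|\le n/\log n$. Since $\delta\le kp$, there are at most $e^{Ckn}$ pairs. Take $x=Ckn$ and use bilinearity. The deviation from the mean is then at most $Ck^{3/2}\|B\|_\infty\|D\|_F$, uniformly. ∎

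### A.4. Proof of Theorems 4.1 and 4.2

For a graph $\mathcal G$, write $\mathcal T=\mathcal G\triangle\mathcal G_*$, $\mathcal T_+=\mathcal G\setminus\mathcal G_*$ and $\mathcal T_-=\mathcal G_*\setminus\mathcal G$. For $|\mathcal T|\le n/\log n$ and $J\subset\mathcal G_*\setminus\mathcal T$, put $S=\mathcal G_*\setminus(\mathcal T\cup J)$. Let $\mathcal V_{\mathcal T,J}$ be the orthogonal complement of $\mathbb R^S$ in $\mathbb R^{\mathcal G_*\cup\mathcal T}$ for $\langle\cdot,\cdot\rangle_*$. It is nonrandom and has dimension $m=|\mathcal T|+|J|$. There are at most $(2dp^2)^m\le n^{3m}$ such pairs for each $m$.

Apply Lemma A.3 to these spaces and to all coordinate subspaces. We work on the intersection of $\Omega$ with the events of Lemmas A.3 and A.4.

Put $N=(n+\nu)/2\asymp n$, $\bar\lambda=\log\{(1-q)\sqrt{2\pi}\,\tau/q\}=\lambda+O(1)$, and
$$\mathcal L(\Delta)=NF(\Delta)+\|\Phi_*+\Delta\|_F^2/(2\tau^2).$$
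By (4), the posterior on the graph $\mathcal G$ has unnormalized Lebesgue density
$$\exp\{-\bar\lambda(|\mathcal G|-\delta)-\mathcal L(\Delta)\}\,1\{\Phi\in\Theta_R\}.$$
Let $W_*$ be the unnormalized mass of $\mathcal G_*$. We show that all other graphs together have mass $o(W_*)$.

Let $S\subset\mathcal G_*$, and let $\mathcal B\subset\mathbb R^S$ satisfy $\sup_{\mathcal B}\|B\|=o(1)$. Add to $B\in\mathcal B$ entries of size at most $n^{-3}$ on $\mathcal G_*\setminus S$. This keeps $\Phi$ in $\Theta_R$ and, by (9), changes $\mathcal L$ by $O(1)$. Hence
$$W_*\ge c\,n^{-3(\delta-|S|)}\int_{\mathcal B}e^{-\mathcal L(B)}dB.\tag{15}$$
Taking $S=\emptyset$ gives $W_*\ge e^{-Ckn\log n}$.

*Step 1: localization.* In Case II, consider graphs with $|\mathcal G|=\delta+j$ and $j>\theta p$. Then $\delta+j+n\le Ckj$. There are at most $n^{Ckj}$ such graphs, their slab factors integrate to at most $e^{Ckj}$, and Lemma A.3(b) gives $NF\ge-Ckj\log n$. By A2, their total mass is at most $\sum_{j>\theta p}e^{-\lambda j/2}=o(W_*)$.

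In both cases, all remaining $\Delta$ are identified. They have at most $\delta+|\mathcal T|$ nonzero entries and satisfy $\|\Delta\|_F^2\ge s_n^2|\mathcal T_-|$. Also $|\mathcal G|-\delta=|\mathcal T|-2|\mathcal T_-|$. Lemma A.3(a) and A2 give
$$NF(\Delta)+\bar\lambda(|\mathcal G|-\delta)\ge c\,(n\|\Delta\|_F^2+\lambda|\mathcal T|)-Ckn\log n.$$
There are at most $n^{3j}$ graphs with $|\mathcal T|=j$, and each slab factor integrates to at most $C^{\delta+j}$. So, for large $C_1$, the region $n\|\Delta\|_F^2+\lambda|\mathcal T|>C_1kn\log n$ has mass $o(W_*)$. We may therefore assume
$$\|\Delta\|_F^2\le C_1k\log n,\qquad|\mathcal T|\le C_1kn\log n/\lambda=o(n/\log n).\tag{16}$$

On this region $F(\Delta)=\tilde F(\Delta)$. To see this, fix a small $\epsilon>0$ and delete the entries of $\Delta$ on $\mathcal G_*$ of size at most $\epsilon/k$. The deleted part has operator norm at most $\epsilon$. The remainder is admissible and has at most $|\mathcal T|+C_1k^3\epsilon^{-2}\log n=o(n/\log n)$ nonzero entries. Lemma A.3(c) gives $\sigma_{\min}(V_\Delta)\ge3\kappa/2-C_0\epsilon\ge\kappa$, and (8) applies.

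*Step 2: a penalized projection.* Choose $\omega\to\infty$ with $k^3\omega\log^2n=o(\lambda)$, and put $\eta^2=\omega\log n/n$. Then $k\eta\to0$.

Fix $\Delta$ satisfying (16), with $\mathcal T\ne\emptyset$. For each $J$, write $\Delta=B_J+D_J$ with $B_J\in\mathbb R^S$ and $D_J\in\mathcal V_{\mathcal T,J}$. Choose $J$ to maximize $\|D_J\|_*^2-\eta^2|J|$, and abbreviate $B=B_J$ and $D=D_J$.

Comparison with $J=\emptyset$ gives $\|D\|_F^2\ge c\eta^2|J|$. For a position $e\in S$, comparison with $J\cup\{e\}$ and Pythagoras' theorem give
$$cB(e)^2\le\|B_J-B_{J\cup\{e\}}\|_*^2=\|D_{J\cup\{e\}}\|_*^2-\|D_J\|_*^2\le\eta^2.$$
Thus $\|B\|_\infty\le C\eta$ and $\|B\|=o(1)$. It follows that $B$ and $D$ are admissible and that $D$ is identified. By orthogonality, $\|B\|_F+\|D\|_F\le C\sqrt{k\log n}$. Since $D$ agrees with $\Delta$ outside $S$, we also have $\|D\|_F^2\ge s_n^2|\mathcal T_-|$.

Now $\langle B,D\rangle_*=0$, so Lemma A.4 and (8) give
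$$F(\Delta)\ge F(B)+F(D)-Ck^{3/2}\eta\sqrt{\log n}\,\|D\|_F.$$
The slab term at $\Delta$ is at least its value at $B$ minus $C\sqrt n\|D\|_F$. Applying Lemma A.3(a) to $D\in\mathcal V_{\mathcal T,J}$ and completing the square, we obtain
$$\mathcal L(\Delta)\ge\mathcal L(B)+cn\|D\|_F^2-C(|\mathcal T|+|J|)\log n-Ck^3\omega\log^2n.$$
The two lower bounds on $\|D\|_F^2$, together with A2 and $|\mathcal T|\ge1$, yield
$$\mathcal L(\Delta)+\bar\lambda(|\mathcal G|-\delta)\ge\mathcal L(B)+\|D\|_F^2+\tfrac12\lambda|\mathcal T|+c\,\omega|J|\log n.\tag{17}$$

*Step 3: integration.* Fix $(\mathcal T,J)$ and consider the points at which this pair occurs. The free coordinates of $\Delta$ are those in $S\cup J\cup\mathcal T_+$. The matrix $B$ equals $\Delta|_S$ plus a linear function of $\Delta|_{J\cup\mathcal T}$. The change of variables $\Delta\mapsto(B,\Delta|_{J\cup\mathcal T_+})$ therefore has Jacobian one.

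The integral of $e^{-\|D\|_F^2}$ over the second block of coordinates is at most $\pi^{m/2}$. Apply (15) with $\mathcal B=\{B\in\mathbb R^S:\|B\|_\infty\le C\eta\}$, noting that $\delta-|S|\le m$. By (17), these points have mass at most
$$CW_*\,n^{4m}\exp\{-\tfrac12\lambda|\mathcal T|-c\,\omega|J|\log n\}.$$
There are at most $n^{3m}$ pairs for each $m\ge1$, and both $\lambda/\log n$ and $\omega$ diverge. The sum over all pairs is therefore $o(W_*)$.

Finally, suppose $\Phi_*=0$ in Case II. Lemma A.3 does not use A2. Its parts (a) and (b) give $NF(\Delta)\ge-C|\mathcal G|\log n$ for every graph, because $|\mathcal G|>\theta p$ when $\Delta$ is not identified. The posterior odds against the empty graph are at most $\sum_{m\ge1}\{n^Cq/(1-q)\}^m$. This tends to zero if $\lambda\ge K\log n$ with $K>C$. ∎

### A.5. Proofs of Proposition 4.1 and Corollary 4.4

(a) Take $\ell=d$ and $\theta=1/6$. Then $\Delta$ has at most $5p/6$ nonzero columns, so each $G_j$ with $j\ge1$ has at most $5p/6$ nonzero rows. Hence $(\operatorname{tr}G_j)^2\le\frac56p\|G_j\|_F^2$ and $\|G_j^\circ\|_F^2\ge\|G_j\|_F^2/6$. Now use (5).

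(b) Take $\ell=d$ and $\theta=1/2$. The matrix $\Phi_*+\Delta^\parallel$ agrees with $\Phi_*$ on $\mathcal G_*$, and its $j$th lag has diagonal entries $-\beta_j$. It therefore has $\delta+p$ entries of size at least $\min(s_n,\|\beta\|_\infty)\ge c\|\beta\|$. At least $p/2$ of them vanish in $\Phi_*+\Delta$. Thus
$$\|\Delta-\Delta^\parallel\|_F\ge c\sqrt p\,\|\beta\|\ge c\|\Delta^\parallel\|_F,$$
and (5) gives $\|\Delta\|_F\le C\varrho(\Delta)$.

(c) Take $\ell=2$. Here $G_1=-\Delta'$ and $G_2=G_1A$, so $G_2^\circ=\beta_1A^\circ+(G_1^\circ A)^\circ$. Hence $\sqrt p\,|\beta_1|\le C\varrho(\Delta)$, and $\|\Delta\|_F\le\sqrt p\,|\beta_1|+\|G_1^\circ\|_F\le C\varrho(\Delta)$.

For Corollary 4.4, every subsequence has a further subsequence on which either (c) holds, or $\|A^\circ\|_F^2=o(p)$ and $\operatorname{tr}A/p$ converges to some $\rho$. In the second case the hypothesis forces $\rho=0$. Then $\delta\le\|A\|_F^2/s_n^2=o(p)$, so (a) holds. Theorem 4.2 applies in either case. ∎

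### A.6. Proof of Theorem 5.1

Let $m_{\mathcal G}$ be the marginal density of $Y$ given $X^0$ under the graph $\mathcal G$, and let $p_0$ be the true conditional density. Since $\mathbb E(m_{\mathcal G}/p_0)\le1$, condition (i) gives
$$\mathbb E\sum_{|\mathcal G|>j}\frac{\Pi(\mathcal G)\,m_{\mathcal G}}{\Pi(\emptyset)\,p_0}\le4p^{-j}.$$
By Markov's inequality, it suffices to show that $m_\emptyset/p_0\ge e^{-Cp\log n}$ with probability tending to one.

We use the transposition property of the matrix $t$ distribution (Dickey (1967), Dawid (1981)). Given $\psi$ and the empty graph, $Y$ has density proportional to
$$\det\{I_n+Y(\operatorname{diag}\psi)^{-1}Y'\}^{-(n+p+\nu_0)/2}.$$
Direct integration shows that the same density arises when $W\sim\mathrm{Wishart}_n(n+\nu_0,I)$ and, given $W$, the columns of $Y$ are independent $\mathcal N_n(0,\psi_iW^{-1})$.

Let $T$ be the lower triangular Toeplitz matrix of $1-\rho z$. Restrict this mixture to the set where $|\psi_i-\psi_0|\le1/n$ for all $i$ and $\|W-\psi_0T'T\|_\infty\le n^{-2}$. On this set $W$ has eigenvalues in $[c,C]$, so its Wishart density is at least $e^{-Cn^2\log n}$. Since $p\ge n^2$ eventually, the set has mixing probability at least
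$$(c/n)^p\,n^{-n(n+1)}\,e^{-Cn^2\log n}\ge e^{-Cp\log n}.$$

On the same set, $\|W/\psi_i-T'T\|\le C/n$ and hence $|\log\det(W/\psi_i)|\le C$. The rows of $TY$ are $X^1,\varepsilon^2,\dots,\varepsilon^n$. The logarithm of the ratio of the Gaussian component density to $p_0$ is therefore at least
$$-C\big(p+\|Y\|_F^2/n+\|X^1\|^2\big)=-O_{\mathbb P}(p),$$
uniformly over the set. This gives the required bound on $m_\emptyset/p_0$. ∎
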